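# TRUNCATION OF POLYNOMIALS IN ARBITRARY INDEPENDENT RANDOM VARIABLES AND THE CONVERGENCE OF QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

> Let $F$ be a finite sum of functions with values in a separable Banach space, each depending on at most $d$ of a family of independent random elements. No symmetry and no moments are assumed. It is shown that for every $t>0$ there is a sum $G$ of the same kind with $P[G\ne F]\le CP[|F|>t]$ and $P[|G|>st]\le CP[|F|>t]\exp\{-cs^{1/d}\}$ for all $s\ge1$, where $C$ and $c$ depend only on $d$. The exponent $1/d$ is best possible. This yields an analogue of the three-series theorem for sequences of such sums, and the $K$-closedness of the corresponding subspaces of $L_p$ and $L_q$ for all $0<p<q<\infty$. For real quadratic forms in arbitrary independent variables, convergence is shown to be equivalent to two numerical conditions together with the convergence of an explicit sequence of sums of independent variables. For convergence in probability the last condition is numerical too. Earlier criteria of this type concern symmetric or nonnegative variables.

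*AMS subject classifications.* Primary 60E15, 60G50; Secondary 60B11, 46B70.

*Key words and phrases.* Quadratic forms, $U$-statistics, truncation, tail probabilities, three-series theorem.

---

Let $\{X_i\}$ be a countable family of independent random elements of arbitrary measurable spaces, and let $B$ be a separable Banach space with norm $|\cdot|$. Write $X_I=(X_i)_{i\in I}$ and $\|F\|_p=(E|F|^p)^{1/p}$. A *polynomial of order* $d$ is a finite sum
$$F=\sum_{\#I\le d}h_I(X_I)$$
with measurable $B$-valued kernels $h_I$. Ordinary polynomials of degree $d$ and $U$-statistics of order $d$ are examples. An *exceptional system* is a family of measurable sets $D_J$, $\#J\le d$, where $D_J$ lies in the range space of $X_J$. (For $J=\emptyset$ this space is a single point.) The *mass* of the system is $\sum_JP[X_J\in D_J]$, and a point $x$ *avoids* it if $x_J\notin D_J$ for all $J$.

Wright [18], extending Hanson and Wright [9], showed that a quadratic form with square summable coefficients in independent, centered, uniformly subgaussian variables converges almost surely and has exponential tails, even without symmetry. For sums, that is for $d=1$, results of this kind lead to a theory with no hypotheses at all, because the summands can be truncated. This is due to Kolmogorov and, in Banach spaces, to Hoffmann-Jørgensen [10]. For $d\ge2$ there is no obvious truncation, since the kernels may be large while their sum is small, and $F1[|F|\le t]$ is not a polynomial of order $d$.

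Our main purpose is to show that truncation is nevertheless always possible. The closest earlier results known to us are those of Latała and Zinn [14] for real kernels which are nonnegative or symmetrized, the estimates of Klass and Nowicki [11] for general real kernels of order two, and the moment inequalities in [6] and [7].

THEOREM 1. *For each $d\ge1$ there are positive constants $C$ and $c$, depending only on $d$, with the following property. Let $F$ be a polynomial of order $d$, let $t>0$, and put $\delta=P[|F|>t]$. Then there are a polynomial $G$ of order $d$ and an exceptional system of mass at most $C\delta$ such that $G=F$ at every point avoiding the system, and*
$$P[|G|>st]\le C\delta\exp\{-cs^{1/d}\}\qquad\text{for all }s\ge1.\tag{1}$$
*The statement is false if $1/d$ is replaced by a larger exponent.*

Part (b) of the following corollary is the property called $K$-closedness in interpolation theory. For real $F$ and $p>1$ it follows from Bourgain's theorem [3] on the Hoeffding projections, and the case $p=1$ was studied by Rzeszut [17]. Those projections are unbounded for $p\le1$, and in a general Banach space they are unbounded for every $p$.

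COROLLARY. *Let $0<p,q<\infty$, and let $C'$ denote constants depending only on $d,p,q$.*

(a) *In Theorem 1, $\|F-G\|_p\le C'\|F1[|F|>t]\|_p$ and $\|G\|_q\le C'\|\min(|F|,t)\|_q$.*

(b) *If $p<q$ and a polynomial $F$ of order $d$ is the sum of two random vectors $F_0$ and $F_1$, then it is the sum of two polynomials $G_0$ and $G_1$ of order $d$ with $\|G_0\|_p\le C'\|F_0\|_p$ and $\|G_1\|_q\le C'\|F_1\|_q$.*

(c) *If $F_n$ are polynomials of order $d$ and $|F_n|$ converges in law to $Z$ with $EZ^q<\infty$, then there are polynomials $G_n$ of order $d$ with $P[G_n\ne F_n]\to0$ and $E|G_n|^q\to EZ^q$.*

Let $E_i$ denote integration with respect to $X_i$, and put $\pi_I=\prod_{i\in I}(1-E_i)$. An integrable polynomial $G$ of order $d$ is the sum of its Hoeffding components $G^{(r)}=\sum_{\#I=r}\pi_IE[G\mid X_I]$, $0\le r\le d$. Almost sure convergence does not in general pass to these components; see Poly and Zheng [16] and Adamczak [1]. The next theorem shows that it does after truncation.

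THEOREM 2. *Let $F_1,F_2,\dots$ be polynomials of order $d$ in $\{X_i\}$.*

(a) *$F_N$ converges almost surely if and only if for every $\delta>0$ there are polynomials $G_N$ of order $d$ and an exceptional system of mass at most $\delta$ such that*

- *$G_N=F_N$ for all $N$ at every point avoiding the system;*
- *$E\exp\{\lambda\sup_N|G_N|^{1/d}\}<\infty$ for some $\lambda>0$;*
- *$G_N^{(r)}$ converges almost surely for each $r=0,\dots,d$.*

(b) *$F_N$ converges in probability if and only if for every $\delta>0$ there are polynomials $G_N$ of order $d$ which converge in $L_p$ for all $p<\infty$ and satisfy $\sup_NP[G_N\ne F_N]\le\delta$.*

For the partial sums of a real series, the mass and the components with $r=0$ and $r=1$ play the parts of Kolmogorov's three series. In Theorem 2 the truncation is supplied by the proof. For real quadratic forms it can be written down.

Let $\{X_i\}_{i=-\infty}^\infty$ be arbitrary independent real random variables, let $a_{ij}=a_{ji}$ be arbitrary real numbers, and set $S_N=\sum_{i,j=-N}^Na_{ij}X_iX_j$. Let $\mu_i$ be a median of $X_i$, and put $\xi_i=X_i-\mu_i$ and $\tau(z)=z1[|z|\le1]$. For $i\ne j$ define
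$$w_{ij}=\min(1,a_{ij}^2\xi_i^2\xi_j^2),\qquad \rho_i=\sum_{j\ne i}E[w_{ij}\mid X_i],\qquad \chi_i=1[\rho_i\le1],$$
$$e_{ij}=E[\tau(a_{ij}\xi_i\xi_j)\chi_j\mid X_i],\qquad \bar e_{ij}=E[\chi_ie_{ij}].$$
Finally, let $L_N=\sum_{|i|\le N}\ell_{Ni}$, where
$$\ell_{Ni}=a_{ii}X_i^2+\sum_{|j|\le N,\ j\ne i}\{a_{ij}\mu_j(\mu_i+2\xi_i)+2e_{ij}-\bar e_{ij}\}.$$
Since $\ell_{Ni}$ is a function of $X_i$ alone, $L_N$ is a sum of independent variables.

THEOREM 3. *Let $b_N$ be constants. Then $S_N-b_N$ converges almost surely (respectively, in probability) if and only if*

(A) *each $\rho_i$ is almost surely finite and $\sum_iP[\rho_i>1]<\infty$;*

(B) *$\sum_{i\ne j}E[w_{ij}\chi_i\chi_j]<\infty$;*

(C) *$L_N-b_N$ converges almost surely (respectively, in probability).*

Symmetric variables were treated by Krakowiak and Szulga [12] and by Kwapień and Woyczyński [13]. Conditions (A) and (B) are of the type found in [13] and [14], and the new element is $L_N$. In the symmetric case, with $\mu_i=0$, it reduces to $\sum a_{ii}X_i^2$. Some convergence results without symmetry were given by Griffiths, Platt and Wright [8].

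For convergence in probability, (C) is numerical. Put $\Lambda_i=\ell_{Ni}-\ell_{Mi}$, with $\ell_{Ni}=0$ for $|i|>N$, and let $\nu_i$ be a median of $\Lambda_i$. By the classical criterion for the weak law [15, Chapter IX], (C) says that, as $M,N\to\infty$,
$$\sum_iE\min(1,(\Lambda_i-\nu_i)^2)\to0,\qquad \sum_i\{\nu_i+E\tau(\Lambda_i-\nu_i)\}-b_N+b_M\to0 .$$

For almost sure convergence we do not reduce (C) to numerical series. Indeed, it contains the convergence problem for an arbitrary sequence of linear forms. For $k\ge1$ let $X_k=2^{-k}-\beta_k$, where $\beta_k$ is a Bernoulli variable of mean $2^{-k}$, and let $\lambda_k$ be any linear form in $X_{-1},\dots,X_{-k}$, with $\lambda_0=0$. Then $S_N=\sum_{k=1}^N2^kX_k(\lambda_k-\lambda_{k-1})$ is a quadratic form, and $S_N-\lambda_N$ is almost surely eventually constant. If the $X_{-k}$ are standard normal and $\lambda_k=X_{-k}/\sqrt{\log(k+1)}$, then $S_N$ converges in probability but not almost surely, although the variables are centered and uniformly subgaussian.

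The proof of Theorem 1 begins as Wright's does, with the subtraction of independent copies. This symmetrizes the part of highest order, and what remains has lower order. Conditioning on the pairs of copies is taken from de la Peña and Montgomery-Smith [5]. The nested truncation is modelled on [14], and inequality (7) below is a relative of those in [6] and [7]. The use of maxima of independent copies to pass from moments to tails appears in [19].

From now on $C$ and $c$ denote positive constants depending only on $d$, which may change from line to line. Conditional expectations given $X_J=x_J$ are defined for every $x_J$ by integrating out the other variables.

For $0\le\theta\le1$, the sum $\sum_r\theta^rG^{(r)}$ is an average of conditional expectations of $G$. Lagrange interpolation in $\theta$ therefore gives
$$\|G^{(r)}\|_p\le C\|G\|_p,\qquad p\ge1.\tag{2}$$
Let $\varepsilon_i$ be random signs, independent of each other and of $\{X_i\}$, and put $\varepsilon_I=\prod_{i\in I}\varepsilon_i$. Let $Q=\sum_{\#I\le d}q_I\varepsilon_I$ with $q_I\in B$. If $Q$ is homogeneous of degree $r$, Borell's inequality [4, Section 3.2] gives
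$$\|Q\|_p\le Cp^{r/2}\|Q\|_1,\qquad p\ge2.\tag{3}$$
For general $Q$, (2), (3) and the Paley–Zygmund inequality give
$$\|Q\|_2\le C\|Q\|_1,\qquad P[|Q|>\tfrac12\|Q\|_1]\ge c\quad(Q\ne0).\tag{4}$$
Also, for $p\ge1$, $\|Q\|_p$ does not increase if we delete all terms containing a given index, or all terms not containing it.

Square functions are not available in a general Banach space, and the following notion replaces them. Let $T_1,\dots,T_r$, $r\le d$, be disjoint finite sets of indices, called *blocks*, with union $T$. A *gauge of rank* $r$ is a family of bounded nonnegative random variables $u(A)$, $A\subset T$, such that $u(A)$ is a function of $X_A$ and, for every $A$ and every block $T_b$,
$$\begin{gathered}0\le u(A)-u(A\setminus\{i\})\le u((A\setminus T_b)\cup\{i\})\quad\text{for } i\in A\cap T_b,\\ \sum_{i\in A\cap T_b}\{u(A)-u(A\setminus\{i\})\}\le u(A).\end{gathered}\tag{5}$$
These conditions concern one block at a time. They are preserved by finite maxima and by expectations. They also hold in $T_b$ for any expression $\max_{i\in A\cap T_b}z_i$ in which the $z_i\ge0$ do not depend on $A\cap T_b$; an empty maximum is $0$. These remarks justify each construction of one gauge from another below.

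A *selection* is a set $J$ containing at most one index from each block, and its *type* is the set of blocks it meets. Let $u_J$ be the value of the gauge on the union of $J$ and all the blocks which $J$ does not meet. We write $u$ for $u_\emptyset=u(T)$.

LEMMA 1. *For every gauge and every $p\ge2$,*
$$\|u\|_p\le2Eu+Cp\,\|\max_{i\in T}u_{\{i\}}\|_p.\tag{6}$$

PROOF. Let $u^i$ be obtained from $u$ by replacing $X_i$ with an independent copy, and let $V=\sum_iE[(u-u^i)_+^2\mid X_T]$. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart [2] gives $\|(u-Eu)_+\|_p\le(3p\|V\|_{p/2})^{1/2}$. Put $M=\max_iu_{\{i\}}$. Since $u^i\ge u(T\setminus\{i\})$, (5) gives $V\le d\,uM$. Hence $\|u\|_p\le Eu+C(p\|u\|_p\|M\|_p)^{1/2}$, which implies (6). ∎

LEMMA 2. *There is $\eta\in(0,1)$, depending only on $d$, with the following property. If a gauge satisfies $P[u>a]\le\eta$, and $E[u_J\mid X_J=x_J]\le a'$ for every nonempty selection $J$ and every $x_J$, then $Eu\le2a+a'$.*

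PROOF. For a set $\mathcal S$ of blocks, let $u^{\mathcal S}$ be the maximum of $E[u_J\mid X_J]$ over the selections of type $\mathcal S$. In particular $u^\emptyset=Eu$. We prove by induction on the rank that
$$\|u\|_2\le C\sum_{\mathcal S}\|u^{\mathcal S}\|_2.\tag{7}$$
Rank zero is trivial. By (6) it suffices to bound $\|\max_{j\in T_b}u_{\{j\}}\|_2$ for each block, say for $b=r$.

When $X_{T_r}$ is fixed, $A\mapsto\max_{j\in T_r}u(A\cup\{j\})$ is a gauge on the other $r-1$ blocks. Applying the induction hypothesis conditionally, we get
$$\|\max_{j\in T_r}u_{\{j\}}\|_2\le C\sum_{\mathcal S\not\ni T_r}\|v_{\mathcal S}\|_2,\qquad v_{\mathcal S}=\max_{J\text{ of type }\mathcal S}E\Big[\max_{j\in T_r}u_{J\cup\{j\}}\Bigm|X_J,X_{T_r}\Big].$$
If $\mathcal S$ contains all of the first $r-1$ blocks, then $v_{\mathcal S}$ is one of the terms in (7).

Otherwise, restricting $J$ and $j$ to lie in $A$ turns $v_{\mathcal S}$ into a gauge $v(A)$ on the blocks $\mathcal S\cup\{T_r\}$, of rank less than $r$. Let $J'$ be a selection in these blocks. By monotonicity, $v_{J'}$ is at most the conditional expectation of $u_{J'}$ given the variables in these blocks. Hence $E[v_{J'}\mid X_{J'}]\le E[u_{J'}\mid X_{J'}]$. A second use of the induction hypothesis bounds $\|v_{\mathcal S}\|_2$ by the right side of (7). This proves (7).

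Under the assumptions of the lemma we now have
$$Eu\le a+\eta^{1/2}\|u\|_2\le a+C\eta^{1/2}(Eu+a').$$
Choose $\eta$ so that $C\eta^{1/2}\le\frac12$. ∎

LEMMA 3. *Let $K=\sum_{\#I=d}\varepsilon_Ik_I(X_I)$ be a finite sum with $B$-valued kernels, and put $Z_J=E_\varepsilon|\sum_{I\supset J}\varepsilon_Ik_I(X_I)|$. Suppose that*
$$P[Z_J>1\mid X_J=x_J]\le\eta\tag{8}$$
*for all $x_J$ and all $J$ with $0\le\#J\le d$. Then $\|K\|_p\le Cp^d$ for all $p\ge2$.*

PROOF. Taking $J=I$ in (8) shows that $|k_I|\le1$. Assign the indices independently and uniformly to $d$ blocks. A given $I$ is then a selection with probability $d!/d^d$. By Minkowski's inequality it suffices to fix the blocks and bound the sum over those $I$ which are selections.

For $q\ge1$ put
$$u^{(q)}(A)=\Big(E_\varepsilon\Big|\sum_{I\subset A}\varepsilon_Ik_I(X_I)\Big|^q\Big)^{1/q},$$
where the sum is over selections with $d$ elements. This is a gauge. The first line of (5) follows from the remark on deleting terms and the triangle inequality. For the second, take a linear functional of norm one which norms the sum in $L_q(\varepsilon;B)$. Then $u^{(q)}(A)-u^{(q)}(A\setminus\{i\})$ is at most the value of this functional on the terms containing $i$, and each term contains exactly one index from $T_b$.

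Next, $u^{(1)}_J\le Z_J$ for every selection $J$. To see this, start from the sum defining $Z_J$. Multiply the signs in each block $T_b$ not meeting $J$ by a further random sign $\sigma_b$, multiply the sum by $\prod\sigma_b$, and average over the $\sigma_b$. Exactly the terms of $u_J^{(1)}$ survive.

For fixed $x_J$, the map $A\mapsto u^{(1)}(J\cup A)$ is a gauge on the blocks not meeting $J$. So (8), Lemma 2 and downward induction on $\#J$ give
$$E[u^{(1)}_J\mid X_J=x_J]\le2(d-\#J)+1.\tag{9}$$

Now fix $p\ge2$. Let $J$ be a selection, let $\mathcal S$ be a set of blocks not meeting $J$, and let $s$ be the number of blocks which neither meet $J$ nor belong to $\mathcal S$. Put
$$U(J,\mathcal S)=\max_{J'\text{ of type }\mathcal S}u^{(p)}_{J\cup J'}.$$
We claim that, for all $x_J$,
$$E[U(J,\mathcal S)^p\mid X_J=x_J]\le(Cp^s)^p.\tag{10}$$
The lemma is the case in which $J$ and $\mathcal S$ are empty. We use induction on $s$ and, for fixed $s$, on the number of blocks in $\mathcal S$. The depth of this induction is bounded in terms of $d$. For $s=0$ we have $U\le1$.

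Let $s\ge1$. Fix $x_J$, write $U=U(J,\mathcal S)$, and let $E'$ denote integration over the $s$ remaining blocks. As a function of these blocks $U$ is the value of a gauge, so by (6)
$$(E'U^p)^{1/p}\le2E'U+Cp(E'M^p)^{1/p},\qquad M=\max_bU(J,\mathcal S\cup\{T_b\}),$$
where $T_b$ runs over the remaining blocks. By (3) and monotonicity, $U\le Cp^{s/2}u_J^{(1)}$. Thus $EU\le Cp^{s/2}$ by (9). The induction on $s$ gives $EM^p\le s(Cp^{s-1})^p$. Applying Markov's inequality to $E'U$ and to $E'M^p$, we obtain
$$P[E'U^p>(Cp^s)^p]\le\eta.\tag{11}$$
If $\mathcal S$ is empty, then $E'U^p$ is a constant and (10) follows.

Otherwise
$$v(A)=E'\max_{J'\subset A,\ J'\text{ of type }\mathcal S}\big(u^{(p)}_{J\cup J'}\big)^p$$
is a gauge on the blocks in $\mathcal S$, and $v=E'U^p$. For a nonempty selection $J''$ in these blocks, $E[v_{J''}\mid X_{J''}=x_{J''}]$ is an expression of the form (10) with the same $s$ and a smaller $\mathcal S$. It is therefore at most $(Cp^s)^p$. Lemma 2 and (11) give $Ev\le3(Cp^s)^p$, which proves (10). ∎

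PROOF OF THEOREM 1. We may take $t=1$, and we discard the variables on which $F$ does not depend. If $\delta=0$, take $G=F$. If $\delta$ exceeds a positive constant depending only on $d$, take $G=0$ and let $D_\emptyset$ be the whole space. So we assume that $\delta$ is positive and small.

We shall find a polynomial $R$ of order $d$, a polynomial $H$ of order $d-1$, and a system of mass at most $C\delta$, such that $F=R+H$ at the points avoiding the system and
$$P[|R|>s]\le C\delta\exp\{-cs^{1/d}\}\qquad\text{for }s\ge C_3,\tag{12}$$
where $C_3$ depends only on $d$.

This suffices, by induction on $d$. Indeed, it gives $P[|H|>C_3+1]\le C\delta$. Apply the theorem to $H$ at the level $C_3+1$, obtaining $G_1$. (If $d=1$, then $H$ is a constant. Take $G_1=H$ if $|H|\le C_3+1$; otherwise take $G_1=0$ and let $D_\emptyset$ be the whole space.) Put $G=R+G_1$ and take the union of the two systems. Then (1) holds for $s\ge2(C_3+1)$. For smaller $s$ it follows from $P[|G|>1]\le\delta+P[G\ne F]$.

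We first symmetrize. For points $x$ and $y$, let $(x,y)^\varepsilon$ have $i$th coordinate $x_i$ if $\varepsilon_i=1$ and $y_i$ if $\varepsilon_i=-1$. For a function $f$ of $x_I$ put
$$\Delta_If(x,y)=\sum_{J\subset I}(-1)^{\#(I\setminus J)}f(x_J,y_{I\setminus J}).$$
Let $X'$ be an independent copy of $X$. Since $(X,X')^\varepsilon$ has the law of $X$, we can fix $y$ such that
$$P[|F((X,y)^\varepsilon)|>1]\le\delta.$$
For $\#I=d$ put $k_I(x_I)=\Delta_Ih_I(x,y)$. Then $F-\sum k_I$ has order $d-1$.

As a function of $\varepsilon$, $F((x,y)^\varepsilon)$ is a polynomial of degree at most $d$, and its part of degree $d$ is $2^{-d}\sum\varepsilon_Ik_I(x_I)$. Let $Z(x)=E_\varepsilon|\sum\varepsilon_Ik_I(x_I)|$. By (2) and (4), if $Z(x)$ exceeds a suitable constant, then $P_\varepsilon[|F((x,y)^\varepsilon)|>1]\ge c$. Hence there is $C_1$, depending only on $d$, such that
$$P[Z(X)>C_1]\le C_1\delta.\tag{13}$$

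We next define the exceptional system. Let $\varphi=1[Z>C_1]$ and $\varphi_J=\pi_JE[\varphi\mid X_J]$. By orthogonality, $\sum_JE\varphi_J^2\le C_1\delta$. Put $\kappa=2^{-d-1}\eta$. Successively for $\#J=d,d-1,\dots,1$, define
$$\psi_J(x_J)=\sum_{I\supsetneq J,\ \#I\le d}P[X_I\in D_I\mid X_J=x_J],\qquad D_J=\{|\varphi_J|>\kappa\}\cup\{\psi_J>\kappa\}.$$
Let $D_\emptyset$ be empty. If $m_r$ is the mass of the sets with $\#J=r$, Markov's inequality gives
$$m_r\le\kappa^{-2}C_1\delta+2^d\kappa^{-1}\sum_{r'>r}m_{r'}.$$
So the total mass, which we denote by $\psi_\emptyset$, is at most $C_2\delta$, where $C_2$ depends only on $d$. Since $\delta$ is small, $\varphi_\emptyset\le\kappa$ and $\psi_\emptyset\le\kappa$.

For $\#J\le d$, call $x_J$ *regular* if $x_{J'}\notin D_{J'}$ for all $J'\subset J$. For regular $x_J$,
$$P[Z>C_1\mid X_J=x_J]=\sum_{J'\subset J}\varphi_{J'}(x_{J'})\le\eta/2.$$
Sorting the sets $I\not\subset J$ according to $J'=I\cap J$, we also get
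$$P[X\text{ does not avoid the system}\mid X_J=x_J]\le\sum_{J'\subset J}\psi_{J'}(x_{J'})\le\eta/2.$$

Put $\tilde k_I(x_I)=k_I(x_I)1[x_I\text{ is regular}]$. If $x$ avoids the system and $Z(x)\le C_1$, then for every $J$
$$E_\varepsilon\Big|\sum_{I\supset J}\varepsilon_I\tilde k_I(x_I)\Big|\le Z(x)\le C_1.$$
If $x_J$ is not regular, the left side vanishes. Therefore the kernels $\tilde k_I/C_1$ satisfy (8), and in particular they are bounded. Define
$$R=\sum_{\#I=d}\pi_I\tilde k_I,\qquad H=\Big(F-\sum k_I\Big)+\Big(\sum\tilde k_I-R\Big).$$
Then $H$ has order $d-1$, and $F=R+H$ at the points avoiding the system.

It remains to prove (12). Put $\tilde K(X,\varepsilon)=\sum\varepsilon_I\tilde k_I(X_I)$. The variable $R$ is the conditional expectation, given $X$, of $\sum\Delta_I\tilde k_I(X,X')$. Interchanging $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$ shows that this sum has the same law as
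$$\sum\varepsilon_I\Delta_I\tilde k_I(X,X')=2^dE_\sigma\tilde K((X,X')^\sigma,\varepsilon\sigma),$$
where $\sigma$ is another independent family of signs. Jensen's inequality now gives
$$\|R\|_p\le2^d\|\tilde K\|_p.\tag{14}$$

To obtain the factor $\delta$ in (12), let $\gamma=\eta/(C_1+C_2)$ and $m=\lfloor\gamma/\delta\rfloor$. Since $\delta$ is small, $m\ge\gamma/(2\delta)$. Take $m$ independent copies $X^1,\dots,X^m$ of $X$, and consider the polynomial $F^*=(F(X^1),\dots,F(X^m))$ with values in $B^m$ under the maximum norm. Use the reference point $(y,\dots,y)$. The corresponding kernels $k^*$ are the $k_I$, placed in the coordinate belonging to their copy; a set of indices meeting two copies has kernel zero. Define $\tilde k^*$ from the $\tilde k_I$ in the same way.

The kernels $\tilde k^*/C_1$ satisfy (8) for nonempty $J$, since only one copy is then involved. For $J=\emptyset$, the argument for (13) applies in $B^m$ with $m\delta$ in place of $\delta$, and gives $P[Z^*>C_1]\le C_1m\delta$. Moreover, all the copies avoid the system with probability at least $1-C_2m\delta$. Since $(C_1+C_2)m\delta\le\eta$, (8) holds for $J=\emptyset$ as well.

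Lemma 3 and (14), applied in $B^m$, now give
$$\|\max_{l\le m}|R(X^l)|\,\|_p\le Cp^d,\qquad p\ge2.$$
By Chebyshev's inequality there is $C_3$ such that, for $s\ge C_3$,
$$1-(1-P[|R|>s])^m\le\exp\{-cs^{1/d}\}\le\tfrac12 .$$
Hence $mP[|R|>s]\le2\exp\{-cs^{1/d}\}$. This proves (12), and with it (1).

Finally, suppose that the theorem held with an exponent $\alpha>1/d$. Let $X_1,\dots,X_n$ be Bernoulli variables of mean $1/n$, where $n\ge2d$. Let $\zeta$ be their sum and put $F=\zeta^d$. By part (a) of the Corollary, whose proof uses only the first assertion of the theorem, $E|F-G|\le CE[F;F>t]$. For a large fixed $t$ this is as small as we please, uniformly in $n$.

Averaging $G$ over the permutations of the variables gives $Q_n(\zeta)$, where $Q_n$ is an ordinary polynomial of degree at most $d$. We have $E|Q_n(\zeta)-\zeta^d|\le E|F-G|$ and $\|Q_n(\zeta)\|_p=O(p^{1/\alpha})$, uniformly in $n$. The probabilities $P[\zeta=j]$, $0\le j\le d$, are bounded below. So the coefficients of $Q_n$ are bounded, and that of $\zeta^d$ exceeds $\frac12$. Letting $n\to\infty$ along a subsequence, we obtain a polynomial of degree exactly $d$ in a Poisson variable whose $L_p$ norms are $O(p^{1/\alpha})$. This is impossible, since these norms are at least of order $(p/\log p)^d$. ∎

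PROOF OF THE COROLLARY. Integrating (1) gives $E[|G|^q;|G|>t]\le C't^q\delta$. Since $P[G\ne F]\le C\delta$, it follows that
$$\big|E|G|^q-E\min(|F|,t)^q\big|\le C't^q\delta.\tag{15}$$
As $t^q\delta\le E\min(|F|,t)^q$, this gives the second inequality in (a). The first follows from
$$|F-G|\le2t1[F\ne G]+|F|1[|F|>t]+|G|1[|G|>t].$$

For (b) we may assume that both norms are positive and finite. Choose $t$ with $t^{q-p}=\|F_1\|_q^q/\|F_0\|_p^p$, and put $G_1=G$ and $G_0=F-G$. Then use (a) together with the pointwise bounds
$$\min(|F|,t)^q\le C'(|F_1|^q+t^{q-p}|F_0|^p),\qquad |F|^p1[|F|>t]\le C'(|F_0|^p+t^{p-q}|F_1|^q).$$

For (c), let $t_n\to\infty$ so slowly that $E\min(|F_n|,t_n)^q\to EZ^q$ and $t_n^qP[|F_n|>t_n]\to0$, and use (15). ∎

PROOF OF THEOREM 2. In both parts the sufficiency is immediate, since $\delta$ is arbitrary.

Suppose that $F_N$ converges almost surely. Put $F_0=0$, and $t_k=2^{-k}$ for $k\ge1$. Choose integers $0=N_0<N_1<\cdots$, and then $t_0$, so that the vectors $\Phi_k=(F_N-F_{N_k})_{N_k<N\le N_{k+1}}$, under the maximum norm, satisfy
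$$P[|\Phi_k|>t_k]\le2^{-k-1}\delta/C.$$
Here $C$ is the constant of Theorem 1. That theorem replaces $\Phi_k$ by a polynomial $\Gamma_k=(\Gamma_{k,N})$ with $\|\Gamma_k\|_p\le Ct_kp^d$ for all $p\ge1$. The union of the exceptional systems has mass at most $\delta$.

Put $G_0=0$, and $G_N=G_{N_k}+\Gamma_{k,N}$ for $N_k<N\le N_{k+1}$. Then $G_N=F_N$ for all $N$ at the points avoiding this union. Also $\sup_N|G_N|\le\sum_k|\Gamma_k|$, whose $L_p$ norms are $O(p^d)$, and this gives the exponential moment. By (2), $\sum_k|\Gamma_k^{(r)}|$ is integrable, so $G_N^{(r)}$ converges almost surely. This proves (a).

For (b), choose $N_k$ and $t_0$ so that each single difference $F_N-F_{N_k}$, $N_k<N\le N_{k+1}$, satisfies the same inequality. Truncate these differences separately and define $G_N$ as before. Then $P[G_N\ne F_N]\le\delta$, and $\|G_N-G_{N_k}\|_p\le Ct_kp^d$ for $N_k<N\le N_{k+1}$. Hence $G_N$ is a Cauchy sequence in every $L_p$. ∎

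PROOF OF THEOREM 3. It is enough to prove two statements: (A) and (B) hold whenever $S_N-b_N$ is bounded in probability, and they imply that $S_N-L_N$ converges almost surely.

Suppose that $S_N-b_N$ is bounded in probability, and put $Y_i=X_i-X_i'$. When $S_N-b_N$ is evaluated at $(X,X')^\varepsilon$, the coefficient of $\varepsilon_i\varepsilon_j$, $i<j$, is $a_{ij}Y_iY_j/2$. Applying (4) conditionally on $(X,X')$, we get
$$P\Big[\sum_{i\ne j,\ |i|,|j|\le N}a_{ij}^2Y_i^2Y_j^2>Ct^2\Big]\le CP[|S_N-b_N|>t].$$
Thus $\sum_{i\ne j}a_{ij}^2Y_i^2Y_j^2<\infty$ almost surely.

Given $X$, the events $[|Y_i|\ge|\xi_i|]$ are independent, and each has probability at least $\frac12$. In any finite part of the series $\sum_{i\ne j}a_{ij}^2\xi_i^2\xi_j^2$, the terms for which both events occur therefore make up at least one quarter of the total in conditional mean. They make up at least one eighth of it with conditional probability at least $\frac18$. It follows that this series also converges almost surely. In particular $\sum_iW_i<\infty$ almost surely, where $W_i=\sum_{j\ne i}w_{ij}$.

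Given $X_i$, $W_i$ is a sum of independent variables with values in $[0,1]$, and its mean is $\rho_i$. So $\rho_i<\infty$ almost surely, and $E[W_i^2\mid X_i]\le\rho_i^2+\rho_i$. By the Paley–Zygmund inequality, $P[W_i>\frac12\mid X_i]\ge\frac18$ on the event $A_i=[\rho_i>1]$. The events $A_i$ are independent.

Suppose that $\sum P[A_i]=\infty$. Outside any finite set of indices we can then find either one index with $P[A_i]\ge\frac1{16}$, or a finite set over which $\frac1{16}\le\sum P[A_i]\le\frac18$. In either case, by Bonferroni's inequality, one of the corresponding $W_i$ exceeds $\frac12$ with probability at least $\frac1{256}$. This contradicts $\sum W_i<\infty$, so (A) holds.

Let $V_N=\sum_{-N\le i<j\le N}w_{ij}\chi_i\chi_j$. Terms with disjoint indices are independent, $w_{ij}\le1$, and $\chi_i\rho_i\le1$. Hence $\operatorname{Var}V_N\le3EV_N$. Since $V_N$ is bounded in probability, $EV_N$ is bounded, and this is (B).

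Now assume (A) and (B). We have $\bar e_{ij}=\bar e_{ji}$, and
$$S_N-L_N=\sum_{i\ne j,\ |i|,|j|\le N}\{a_{ij}\xi_i\xi_j-e_{ij}-e_{ji}+\bar e_{ij}\}.$$
Write the summand as $g_{ij}+r_{ij}$, where
$$g_{ij}=\pi_{\{i,j\}}\big(\tau(a_{ij}\xi_i\xi_j)\chi_i\chi_j\big),$$
$$r_{ij}=a_{ij}\xi_i\xi_j-\tau(a_{ij}\xi_i\xi_j)\chi_i\chi_j-(1-\chi_i)e_{ij}-(1-\chi_j)e_{ji}.$$
The partial sums of the $g_{ij}$ form a martingale, which is bounded in $L_2$ by (B). So they converge almost surely.

By (A), only finitely many $\chi_i$ vanish. By (B), only finitely many of the $r_{ij}$ with $\chi_i=\chi_j=1$ are nonzero. It remains to consider, for each of the finitely many $i$ with $\chi_i=0$, the series of the terms $r_{ij}=a_{ij}\xi_i\xi_j-e_{ij}$ over those $j$ with $\chi_j=1$.

Fix $i$ and condition on $X_i$. The variables $\tau(a_{ij}\xi_i\xi_j)\chi_j-e_{ij}$, $j\ne i$, are then independent and centered, and the sum of their variances is at most $\rho_i<\infty$. Their series therefore converges almost surely. It differs from the series in question in only finitely many terms, because $\chi_j=0$ and $|a_{ij}\xi_i\xi_j|>1$ each occur for only finitely many $j$. Thus $S_N-L_N$ converges almost surely. ∎
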